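\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Global convergence of DART and Boulevard boosting\\ with adaptive trees, and its failure for greedy trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some variants of gradient boosting shrink their old trees while adding new ones, so that the ensemble may settle without early stopping. Two examples are DART, which drops trees at random, and Boulevard, which averages them. The convergence theorems for Boulevard assume that the tree structures are eventually drawn from a fixed distribution, regardless of the residuals. It has remained open whether these ensembles converge when the structures are fitted to the residuals, as they are in practice.

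This paper settles the question for the squared loss without row subsampling. If each tree is the best of a possibly random set of candidates, the fitted values of both methods converge almost surely, at a polynomial rate, to the global optimum of a Negative Correlation Learning objective. This covers stumps and optimal trees. For greedy CART trees the answer is negative: for every depth of at least two and every choice of the hyper-parameters, there is a training set on which convergence fails. Even so, both methods satisfy an oracle inequality with leading constant one when they are run forever. It implies in-sample consistency with CART on high-dimensional additive models.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient boosted trees \cite{Friedman} are among the most widely used models for tabular data \cite{XGBoost,LightGBM}. Each tree is fitted to the residual of the current ensemble, usually with the greedy CART procedure \cite{CART}. Run without regularization, boosting minimizes the training error and may overfit \cite{BiauCadre}, so it is normally stopped early.

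An alternative is to reduce the weight of the old trees whenever a new one arrives. DART \cite{DART} drops each tree with a fixed probability, fits a new tree to the residual of the others, and renormalizes. It is available in XGBoost and LightGBM. InfiniteBoost \cite{InfiniteBoost} averages the trees and treats training as the search for a fixed point, relying on a contraction that requires a small learning rate. Boulevard, due to Zhou and Hooker \cite{Boulevard}, also averages the trees. They proved that it converges to a kernel ridge regression and derived a central limit theorem for the limit. Fang, Tan and Hooker \cite{BRAT} extended both results to Boulevard with dropout and built confidence intervals on them. A related link between randomized boosting and kernel methods appears in \cite{KGB}.

The theorems in \cite{Boulevard,BRAT} rest on two assumptions. \emph{Structure--value isolation} makes the tree structures independent of the labels. \emph{Non-adaptivity} asks that, from some round on, the structures be drawn from one fixed distribution. Zhou and Hooker describe these conditions as restrictive and argue that non-adaptivity may arise spontaneously during training. Fang et al.\ repeat this possibility and report good empirical behavior without either condition. Convergence with adaptive trees was left unproved. For DART with a fixed dropout probability, we know of no convergence theorem.

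In this paper, both assumptions are removed and three results are proved.
\begin{itemize}
\item If every tree is a least-squares fit over a set of candidate structures, DART and Boulevard converge for all values of their hyper-parameters (Theorem~\ref{thm:conv}). The limit minimizes the objective of Negative Correlation Learning (NCL) \cite{LiuYao,Brown}. For DART, the diversity parameter of NCL is one minus the dropout probability.
\item With CART, convergence is guaranteed on all training sets if and only if the depth is one (Theorems~\ref{thm:conv} and~\ref{thm:cycle}). In particular, non-adaptivity need not arise spontaneously.
\item Whether or not they converge, the ensembles obey a sharp oracle inequality without early stopping (Theorem~\ref{thm:oracle}).
\end{itemize}

The proofs draw on several known ideas. Without dropout or random candidates, the iteration is a generalized conditional gradient method \cite{Bach}. Dropout is known to induce a variance penalty in linear models \cite{Baldi} and a squared nuclear norm in matrix factorization \cite{Cavazza}. The counterexample reproduces inside CART the cycles of fictitious play found by Shapley \cite{Shapley,Gaunersdorfer}. The oracle inequality adapts the analysis of $Q$-aggregation \cite{Dai} and uses a training error bound for CART from \cite{Klusowski}.

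Section~\ref{sec:formulation} describes the base learners and the two ensembles. Section~\ref{sec:convergence} proves the convergence theorem and gives the counterexample. Section~\ref{sec:discussion} discusses a repair for greedy trees and the statistical error, and Section~\ref{sec:conclusions} concludes.

\section{DART, Boulevard and their formulation}
\label{sec:formulation}

\subsection{Regression trees as base learners}

The training data are $(x_n,y_n)\in\R^K\times\R$, $n=1,\dots,N$. A function is identified with its vector of values on the sample, and $\ip{u}{v}=N^{-1}\sum_n u_nv_n$. The following notation is used:
\begin{itemize}
\item a \emph{structure} $\tau$ is the partition of the sample given by the leaves of an axis-parallel tree,
\item $\T$ is the finite set of structures that the learner may return, each with at most $L$ leaves,
\item $V_\tau$ is the space of vectors that are constant on the leaves of $\tau$,
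\item $P_\tau$ is the orthogonal projection onto $V_\tau$, which takes leaf averages.
\end{itemize}
Given a residual $r$, a base learner chooses $\tau\in\T$ and returns $P_\tau r$. Ties may be broken by any rule that does not depend on future rounds. Two kinds of learner are studied.

A \emph{least-squares learner} draws a nonempty set $\omega\subseteq\T$ from a fixed distribution, independently of everything drawn before. It chooses $\tau\in\omega$ minimizing $\|r-P_\tau r\|$, or equivalently maximizing $\|P_\tau r\|$. Optimal trees correspond to $\omega=\T$, and non-adaptive trees to $|\omega|=1$. Stumps with feature subsampling, and the best of several random trees, are further examples.

\emph{CART of depth $d$} splits each node at the feature and threshold that most reduce the squared error, and repeats this for $d$ levels. A node is left unsplit earlier only if no split reduces its error. For $d=1$ this is a least-squares learner.

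\subsection{DART and Boulevard}

Both methods fit the first tree $h_1$ to $y$. In round $t\ge1$ they draw a dropped set $D_t\subseteq\{1,\dots,t\}$, form a residual $r_t$, and fit $h_{t+1}$ to it on the whole sample. The output with $t$ trees is $F_t$.

\emph{DART} has a dropout probability $p\in(0,1)$ and a learning rate $\eta\in(0,1]$. Each index enters $D_t$ independently with probability $p$. If none does, one index is chosen uniformly. Then
\begin{equation}
F_t=\sum_{i\le t}w_{t,i}h_i,\qquad r_t=y-\sum_{i\notin D_t}w_{t,i}h_i,\qquad a_t=\frac{\eta}{|D_t|+\eta}.
\end{equation}
The first weight is $w_{1,1}=\eta$. The new tree receives weight $a_t$, and the weights of the dropped trees are multiplied by $1-a_t$. The algorithm of \cite{DART} is the case $\eta=1$.

\emph{Boulevard} has parameters $\lambda\in(0,1)$ and $q\in(0,1]$. Each index enters $D_t$ independently with probability $1-q$, and
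\begin{equation}
F_t=\frac{1+\lambda q}{t}\sum_{i\le t}h_i,\qquad r_t=y-\frac{\lambda}{t}\sum_{i\notin D_t}h_i .
\end{equation}
The case $q=1$ is the algorithm of \cite{Boulevard}, including its final rescaling. The case $q<1$ is the dropout version of \cite{BRAT}, up to their convention of counting an initial zero tree. For Boulevard we define
\[
p=\frac1{1+\lambda q},\qquad \eta=1 .
\]
Throughout, $\kappa=(1-p)/p$, and $\theta$ is any number with $0<\theta<\min(\eta,1/2)$.

\section{Conditions for the convergence of DART and Boulevard}
\label{sec:convergence}

\subsection{Auxiliary results}

Let $\Phi:\R^N\to\R$ be convex. The following facts are standard \cite{Bauschke}. The function $\frac12\|y-z\|^2+\kappa\Phi(z)$ has a unique minimizer $z^*$, characterized by $(y-z^*)/\kappa\in\partial\Phi(z^*)$. The map $y\mapsto y-z^*$ is $1$-Lipschitz. The subdifferential is monotone:
\begin{equation}\label{eq:monotone}
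\ip{h-h'}{z-z'}\ge0\qquad\text{if } h\in\partial\Phi(z),\ h'\in\partial\Phi(z').
\end{equation}

Two tail bounds are needed. If $Z_i$ are independent centered random vectors with $\|Z_i\|\le c_i$, then \cite[Theorem 3.5]{Pinelis}
\begin{equation}\label{eq:pinelis}
\Pr\Big(\big\|\textstyle\sum_i Z_i\big\|>x\Big)\le2\exp\Big(-\dfrac{x^2}{2\sum_i c_i^2}\Big).
\end{equation}
If $\varepsilon$ has independent coordinates with $\E e^{s\varepsilon_n}\le e^{s^2\sigma^2/2}$ for all $s$, and $\Pi$ is an orthogonal projection of rank at most $k$, then \cite{Hsu} and $2\sqrt{kx}\le k+x$ give
\begin{equation}\label{eq:hsu}
\Pr\big(N\|\Pi\varepsilon\|^2>\sigma^2(2k+3x)\big)\le e^{-x}.
\end{equation}

The last tool is a standard estimate for a perturbed contraction.

\begin{lemma}\label{lem:seq}
Let $t\gamma_t\to\eta>\theta$, and let real numbers satisfy
$x_{t+1}\le(1-\gamma_t)x_t+\gamma_t(Ct^{-\theta}+\mu_t)$ for all large $t$. If $\sum_t(t+1)^\theta\gamma_t\mu_t$ converges, then $t^\theta x_t$ is bounded above.
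\end{lemma}

\begin{proof}
Define $\pi_t$ by $1-\pi_t=(1+1/t)^\theta(1-\gamma_t)$, so that $t\pi_t\to\eta-\theta>0$. Let $R_t=\sum_{u\ge t}(u+1)^\theta\gamma_u\mu_u$ and $Y_t=t^\theta x_t+R_t$. For some $C'$ and all large $t$, we have $\pi_t\in(0,1)$ and
$Y_{t+1}\le(1-\pi_t)Y_t+\pi_t(C'+R_t)$. Since $R_t\to0$, the sequence $Y_t$ is bounded above.
\end{proof}

\subsection{Reformulation of both models as one fixed-point iteration}

Define the smoothed residual and the dropout noise by
\[
z_t=y-(1-p)F_t,\qquad \xi_t=r_t-z_t .
\]
For DART, $\xi_t=\sum_i(\mathbf 1_{i\in D_t}-p)w_{t,i}h_i$, and we put $\gamma_t=pa_t$ and $\zeta_t=\xi_t$. For Boulevard, $\xi_t=\frac\lambda t\sum_i(\mathbf 1_{i\in D_t}-(1-q))h_i$, and we put $\gamma_t=1/(t+1)$ and $\zeta_t=0$. In both cases $\gamma_t\le p$, and substitution gives
\begin{align}
F_{t+1}&=(1-\gamma_t)F_t+\gamma_t\,(h_{t+1}-\zeta_t)/p,\label{eq:F}\\
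z_{t+1}&=(1-\gamma_t)z_t+\gamma_t\,(y-\kappa h_{t+1}+\kappa\zeta_t).\label{eq:z}
\end{align}
Apart from the noise, this is a damped iteration for the equation $z=y-\kappa P_{\tau(z)}z$, where $\tau(z)$ is the structure chosen for $z$. The right-hand side is in general discontinuous in $z$.

For a given structure, each step is a contraction. Indeed, $h_{t+1}=P_\tau(z_t+\xi_t)$, and the eigenvalues of $(1-\gamma_t)I-\gamma_t\kappa P_\tau$ lie between $1-\gamma_t/p\ge0$ and $1-\gamma_t$. Since $\|P_\tau\xi_t-\zeta_t\|\le\|\xi_t\|$,
\begin{equation}\label{eq:bounded}
\|z_{t+1}\|\le(1-\gamma_t)\|z_t\|+\gamma_t\big(\|y\|+\kappa\|\xi_t\|\big).
\end{equation}
The next lemma controls the noise. Write $H_t=\max_{i\le t}\|h_i\|$.

\begin{lemma}\label{lem:noise}
The following hold for every base learner.
\begin{enumerate}
\item[(a)] Almost surely, $t\gamma_t\to\eta$, the sequences $H_t$ and $z_t$ are bounded, and $\|\xi_t\|=O(t^{-\theta})$.
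\item[(b)] Consider DART, or Boulevard with $q<1$, and let $\epsilon_0>0$. There is $t_0$ such that, with positive probability, all trees are dropped in every round $t<t_0$ and $\|\xi_t\|\le\epsilon_0H_t$ for every $t\ge t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_t=\sum_iw_{t,i}^2$ for DART and $S_t=1/t$ for Boulevard. By Eq.~\eqref{eq:pinelis}, given the past,
\begin{equation}\label{eq:xi}
\|\xi_t\|\le2H_t\sqrt{S_t\log t}
\end{equation}
except with probability at most $2t^{-2}+(1-p)^t$. The second term accounts for an empty draw in DART.

Fix $\theta<\theta'<\min(\eta,1/2)$. We claim that $S_t=O(t^{-2\theta'})$ and $t\gamma_t\to\eta$ almost surely. Only DART needs an argument. The Chernoff bound gives $|D_t|/t\to p$ almost surely, hence $t\gamma_t\to\eta$, and it also gives $\E a_t^2=O(t^{-2})$. Given $|D_t|=k$, each index is dropped with probability $k/t$, and $ka_t=\eta(1-a_t)$. Therefore
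\[
\E[S_{t+1}\mid\text{past}]=\Big(1-\frac\eta t\,\E[(1-a_t)(2-a_t)]\Big)S_t+\E a_t^2 .
\]
The factor in front of $S_t$ is $1-(2\eta+o(1))/t$. Thus, from some deterministic time on,
\[
X_t=t^{2\theta'}S_t+\sum_{u\ge t}(u+1)^{2\theta'}\E a_u^2
\]
is a finite nonnegative supermartingale. It is almost surely bounded, which proves the claim.

(a) By Eq.~\eqref{eq:xi} and the Borel--Cantelli lemma, $\|\xi_t\|\le t^{-\theta}H_t$ for all large $t$. Choose $t_1$ such that $(1+\kappa)\|\xi_t\|\le H_t/2$ for $t\ge t_1$. As $H_t$ is nondecreasing, Eq.~\eqref{eq:bounded} gives
\[
\|h_{t+1}\|\le\|z_t\|+\|\xi_t\|\le\|z_{t_1}\|+\|y\|+H_t/2\qquad(t\ge t_1).
\]
Hence $H_t\le\max\{H_{t_1},\,2\|z_{t_1}\|+2\|y\|\}$, and (a) follows.

(b) Condition on all trees being dropped before round $t_0$, an event of positive probability. For DART, $S_{t+1}=(1-a_t)^2S_t+a_t^2$ in those rounds, with $a_t=\eta/(t+\eta)$. The computation above, with $k=t$ and an exponent slightly larger than $\theta'$, shows that the resulting value of $X_{t_0}$ tends to $0$ as $t_0\to\infty$. By the maximal inequality, $S_t\le t^{-2\theta'}$ for all $t\ge t_0$ with conditional probability at least $1-X_{t_0}$. For Boulevard this bound always holds. The failure probabilities of Eq.~\eqref{eq:xi} are summable, so every large enough $t_0$ has the required property.
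\end{proof}

\subsection{Definition of the limit ensemble}

For a least-squares learner, define
\begin{equation}\label{eq:limit}
\Phi(z)=\tfrac12\,\E\max_{\tau\in\omega}\|P_\tau z\|^2,\qquad
z^*=\arg\min_z\Big\{\tfrac12\|y-z\|^2+\kappa\Phi(z)\Big\},\qquad
F^*=\frac{y-z^*}{1-p}.
\end{equation}
The function $\Phi$ is convex, and the optimality condition reads $pF^*\in\partial\Phi(z^*)$.

An \emph{ensemble} is a random vector $g$ with finitely many values, defined jointly with a copy of $\omega$, such that $g\in V_\tau$ for some $\tau\in\omega$. When $\omega=\T$, it is any finite weighted collection of trees. Its prediction is $\E g$ and its diversity is $\Var g=\E\|g-\E g\|^2$. The NCL objective with diversity parameter $1-p$ is
\begin{equation}
Q(g)=\E\|y-g\|^2-(1-p)\Var g=\|y-\E g\|^2+p\Var g .
\end{equation}

\begin{proposition}\label{prop:ncl}
The objective $Q$ attains its minimum over all ensembles, and every minimizer has prediction $F^*$.
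\end{proposition}

\begin{proof}
Expanding the squares and using $y=z^*+(1-p)F^*$,
\[
Q(g)=\|y\|^2-(1-p)\|F^*\|^2+(1-p)\|\E g-F^*\|^2+\E\big[p\|g\|^2-2\ip{z^*}{g}\big].
\]
For $g\in V_\tau$ the last bracket is at least $-\|P_\tau z^*\|^2/p$, with equality at $g=P_\tau z^*/p$. Its expectation is therefore at least $-2\Phi(z^*)/p$.

The subdifferential of a finite maximum of smooth convex functions is the convex hull of the active gradients. So $pF^*\in\partial\Phi(z^*)$ means that $pF^*=\E P_\tau z^*$ for some random $\tau$ maximizing $\|P_\tau z^*\|$ over $\omega$. The ensemble $g=P_\tau z^*/p$ then attains the lower bounds of the last two terms simultaneously. Any other minimizer must do the same.
\end{proof}

\subsection{Proof that least-squares trees converge}

\begin{theorem}\label{thm:conv}
For every training set and every least-squares learner, DART and Boulevard satisfy, almost surely,
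\[
\|F_t-F^*\|^2=O(t^{-\theta})\qquad\text{for every }0<\theta<\min(\eta,1/2).
\]
\end{theorem}

\begin{proof}
Let $\bar h_t$ be the expectation of $h_{t+1}$ given the past and $D_t$. If $\tau$ is the structure chosen from $\omega$ in round $t$, then for every $z$,
\[
\tfrac12\max_{\tau'\in\omega}\|P_{\tau'}z\|^2\ge\tfrac12\|P_\tau z\|^2\ge\tfrac12\max_{\tau'\in\omega}\|P_{\tau'}r_t\|^2+\ip{h_{t+1}}{z-r_t}.
\]
Taking conditional expectations shows that $\bar h_t\in\partial\Phi(r_t)$.

Put $e_t=z_t-z^*$ and $h^*=pF^*$. Since $r_t-z^*=e_t+\xi_t$, Eq.~\eqref{eq:monotone} and Lemma~\ref{lem:noise}(a) give
\[
-\ip{e_t}{\bar h_t-h^*}\le\ip{\xi_t}{\bar h_t-h^*}=O(t^{-\theta}),
\]
where we used $\|\bar h_t\|\le\|r_t\|$. As $y=z^*+\kappa h^*$, Eq.~\eqref{eq:z} becomes
\[
e_{t+1}=(1-\gamma_t)e_t-\gamma_t\kappa\,(h_{t+1}-h^*-\zeta_t).
\]
All these vectors are bounded and $\gamma_t=O(1/t)$. Squaring therefore yields
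\[
\|e_{t+1}\|^2\le(1-\gamma_t)\|e_t\|^2+\gamma_t\big(O(t^{-\theta})+\mu_t\big),\qquad
\mu_t=-2\kappa\ip{e_t}{h_{t+1}-\bar h_t}.
\]
The terms $(t+1)^\theta\gamma_t\mu_t$ are martingale differences. They are bounded in absolute value by the predictable quantities $4\kappa(t+1)^\theta\gamma_t\|e_t\|\|r_t\|=O(t^{\theta-1})$, which are almost surely square summable. Their series thus converges almost surely. Lemma~\ref{lem:seq} gives $\|e_t\|^2=O(t^{-\theta})$, and $F_t-F^*=-e_t/(1-p)$.
\end{proof}

The limit does not depend on $\eta$, and the two methods have the same limit when their values of $p$ agree. Although a single tree is a discontinuous function of $y$, the limit is $(1-p)^{-1}$-Lipschitz in $y$.

For $|\omega|=1$ and $\bar P=\E P_\tau$, Eq.~\eqref{eq:limit} gives $F^*=p^{-1}\bar P(I+\kappa\bar P)^{-1}y$. This is the rescaled kernel ridge regression of \cite{Boulevard,BRAT}. With adaptive trees the limit is nonlinear in general. For example, take stumps on two centered orthogonal features $u_1,u_2$ with values $\pm1$. If $y=u_1+au_2$ with $|a|\le p$, then $z^*=pu_1+au_2$ and $F^*=u_1$, so the weaker feature is discarded. On the other hand, $y=u_2$ gives $F^*=u_2$.

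\subsection{Proof that greedy trees need not converge}

CART chooses its first split without regard to the later ones, so its output need not be a monotone function of the residual. The next theorem shows that this can destroy convergence.

\begin{theorem}\label{thm:cycle}
Fix a depth $d\ge2$ and any hyper-parameters of DART or Boulevard. There is a training set on which, with CART of depth $d$ and any rule for ties, the sequence $F_t$ does not converge. This happens surely for Boulevard with $q=1$, and with positive probability in all other cases.
\end{theorem}

In the construction, three trees each fit the labels almost perfectly. The root split decides which one is built. Building tree $i$ makes root $i+1$ slightly more attractive and root $i-1$ much less attractive, as in an unstable game of rock--paper--scissors.

\begin{proof}
Steps 1--5 treat $d=2$. Indices $i,j\in\{1,2,3\}$ are taken cyclically.

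\medskip\noindent\emph{Step 1: the data.}
Let $[\alpha_0,\alpha_1]\subset(0,1)$ be $[(1-p)\eta,\,1-p]$ for DART and the single point $\lambda q$ for Boulevard. Put $\beta=\frac12\min(p,1-\alpha_1)$. Choose an integer $m\ge2/\alpha_0$, and then an integer $\Lambda$, such that
\begin{equation}\label{eq:constants}
(m^2-m)\beta-\frac{m+1}p\ge\frac2\kappa,\qquad m^3\beta-\frac{m^2}p\ge\frac2\kappa,\qquad \Lambda\beta\ge\frac{m^2}p+1 .
\end{equation}
A small rational $c>0$ is chosen last. In this proof, the constants in $O(\cdot)$ depend only on the hyper-parameters, $m$ and $\Lambda$.

Let $u_*,u_1,u_2,u_3$ be uniform signs and let $J_1,J_2,J_3$ be random indices, all independent, with
\[
\Pr(J_i=i-1)=c(\Lambda+m^2),\qquad\Pr(J_i=i+1)=c(\Lambda-1),\qquad J_i=*\ \text{ otherwise}.
\]
Set $g_i=u_{J_i}$ and $v_i=u_ig_i$. The six features are $u_1,u_2,u_3,v_1,v_2,v_3$, and the label is
\[
y=u_*+c\Lambda(u_1+u_2+u_3)+c^2u_1 .
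\]
All probabilities are rational, so this law is the empirical law of a finite sample, which is our training set. Note that $\ip{g_i}{u_j}=\Pr(J_i=j)$ and $\|g_i-u_*\|=O(\sqrt c)$.

\medskip\noindent\emph{Step 2: the trees.}
Let $\mathcal E$ be the span of $u_*$, the $u_j$ and the $g_j$. Given the indices $J_j$, every element of $\mathcal E$ is linear in the four signs. Hence $\mathcal E$ is orthogonal to $1$, to every $v_j$, and to $u_iu_j$ and $u_iu_ju_*$ for $i\ne j$. All six features have mean zero, and $u_i$ is orthogonal to the other five. These five are therefore balanced in both nodes $u_i=\pm1$.

Splitting a node on a balanced sign $\varphi$ reduces its mean squared error by the square of the node average of $r\varphi$. Let $r\in\mathcal E$ with $\|r\|\le3$. At the root, this average is $\ip r{u_j}$ for $\varphi=u_j$ and $0$ for $\varphi=v_j$. In the node $u_i=\pm1$ it is $\ip r\varphi\pm\ip r{u_i\varphi}$. For $j\neq i$, its absolute value is
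\[
|\ip r{g_i}|\ \text{ for }v_i,\qquad|\ip r{u_j}|\ \text{ for }u_j,\qquad
|\ip r{u_iu_j(g_j-u_*)}|=O(\sqrt c)\ \text{ for }v_j .
\]
Suppose also that $\ip r{u_*}\ge\beta/2$ and $0<\ip r{u_j}=O(c)$ for all $j$. Then the root is a feature $u_i$ maximizing $\ip r{u_i}$, and both children split on $v_i$. The space $V_\tau$ has the orthonormal basis $1,u_i,v_i,g_i$, so CART returns
\begin{equation}\label{eq:tree}
h=\ip r{u_i}u_i+\ip r{g_i}g_i\in\mathcal E .
\end{equation}

\medskip\noindent\emph{Step 3: the initial state.}
Describe $z_t$ by the coordinates
\[
b=\ip{z_t}{u_*},\qquad s_j=c^{-1}\ip{z_t}{u_j}-\Lambda b .
\]
Define $\ell_j(s)=(m+1)s_j-ms_{j+1}-s_{j-1}$ and $U(s)=\max_j\ell_j(s)$. The identity
$m\ell_j-\ell_{j+1}=(m^2+m+1)(s_j-s_{j+1})$ shows that
\begin{equation}\label{eq:gap}
\ell_j(s)=U(s)\ge1\quad\Longrightarrow\quad s_j-s_{j+1}\ge\frac{m-1}{m^2+m+1}>0 .
\end{equation}

For Boulevard with $q=1$, we have $\xi_t=0$ and take $t_0=1$. Otherwise we work on the event of Lemma~\ref{lem:noise}(b) with $\epsilon_0=c^2/3$. We claim that for all $t\ge t_0$,
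\begin{equation}\label{eq:invariant}
\begin{gathered}
h_1,\dots,h_t\in\mathcal E,\qquad H_t\le3,\qquad\|z_t\|\le2,\\
\beta\le b\le1,\qquad-m^2/p\le s_j\le1/p,\qquad U(s)\ge1 .
\end{gathered}
\end{equation}
The first $t_0$ trees are all fitted to $y$. By Step 2, they all equal $h_1=(c\Lambda+c^2)u_1+(1+O(c))g_1$. The total weight in DART stays in $[\eta,1]$ during these rounds. Thus, for both methods, $z_{t_0}=y-\alpha h_1$ with $\alpha\in[\alpha_0,\alpha_1]$. It follows that $\|z_{t_0}\|\le\|y\|\le2$ and
\[
b=1-\alpha+O(c),\qquad s=(0,\ \alpha,\ -\alpha m^2)+O(c).
\]
In particular $\ell_2(s)\ge m\alpha_0-O(c)\ge1$, and Eq.~\eqref{eq:invariant} holds at $t_0$.

\medskip\noindent\emph{Step 4: the induction.}
Assume Eq.~\eqref{eq:invariant} at time $t$. Then $r_t\in\mathcal E$, $\|\xi_t\|\le c^2$ and $\|r_t\|\le3$. By Eq.~\eqref{eq:constants},
\[
c^{-1}\ip{r_t}{u_j}=\Lambda b+s_j+O(c)>0 .
\]
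So Step 2 applies, and the root $u_i$ satisfies
\begin{equation}\label{eq:root}
s_i\ge\max_js_j-O(c).
\end{equation}
The first line of Eq.~\eqref{eq:invariant} at time $t+1$ follows from Eqs.~\eqref{eq:tree} and~\eqref{eq:bounded}.

Now insert Eq.~\eqref{eq:tree} into Eq.~\eqref{eq:z}, and use $\ip{r_t}{g_i}=b+O(\sqrt c)$. With $\gamma=\gamma_t$, the new coordinates are
\begin{equation}\label{eq:dynamics}
\begin{aligned}
b^+&=(1-\gamma)b+\gamma\big(1-\kappa b+O(\sqrt c)\big),\\
s^+&=(1-\gamma)s+\gamma\big(\kappa\nu+O(\sqrt c)\big),\qquad
\nu_i=-s_i,\quad\nu_{i+1}=b,\quad\nu_{i-1}=-m^2b .
\end{aligned}
\end{equation}
Recall that $1+\kappa=1/p$ and $\gamma\le p$. Hence $b^+$ is a convex combination of $b$ and $p+O(\sqrt c)$. Likewise, $s_i^+$, $s_{i+1}^+$ and $s_{i-1}^+$ are convex combinations of their old values with $O(\sqrt c)$, $\kappa b+O(\sqrt c)$ and $-\kappa m^2b+O(\sqrt c)$, respectively. The bounds on $b$ and $s_j$ are therefore preserved.

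Choose $j$ with $\ell_j(s)=U(s)$. Eqs.~\eqref{eq:gap} and~\eqref{eq:root} exclude $i=j+1$. In the two remaining cases,
\[
\ell_j(\nu)=\begin{cases}(m^2-m)b-(m+1)s_j,&i=j,\\ (m^3+m+1)b+s_{j-1},&i=j-1.\end{cases}
\]
Both values are at least $2/\kappa$ by Eq.~\eqref{eq:constants}. Thus
\[
U(s^+)\ge\ell_j(s^+)\ge1-\gamma+\gamma\big(2-O(\sqrt c)\big)\ge1,
\]
which completes the induction.

\medskip\noindent\emph{Step 5: there is no limit.}
Suppose that $F_t$ converges. Then $s$ has a limit $\bar s$ with $U(\bar s)\ge1$. Eq.~\eqref{eq:dynamics} is invariant under cyclic relabeling, so we may assume $\ell_2(\bar s)=U(\bar s)$. By Eqs.~\eqref{eq:gap} and~\eqref{eq:root}, $\bar s_2>\bar s_3$ and the root is eventually never $u_3$. Up to $O(\sqrt c)$, the velocity $(s^+-s)/\gamma$ is then
\[
\begin{array}{c|ccc}
 & s_1&s_2&s_3\\\hline
\text{root }u_1&-s_1/p&-s_2+\kappa b&-s_3-\kappa m^2b\\
\text{root }u_2&-s_1-\kappa m^2b&-s_2/p&-s_3+\kappa b
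\end{array}
\]
Since $\sum_t\gamma_t=\infty$, the velocity of a convergent sequence cannot eventually stay above a positive constant or below a negative one. The first two columns thus give $\bar s_1\le O(\sqrt c)$ and $\bar s_2\ge-O(\sqrt c)$.

If the root is $u_1$ infinitely often, Eq.~\eqref{eq:root} gives $\bar s_1\ge\bar s_2-O(c)$, so $|\bar s_1|+|\bar s_2|=O(\sqrt c)$. The velocity of $s_2-s_1$ is then eventually at least $\kappa\beta-O(\sqrt c)>0$ in both rows, which is impossible. Otherwise the root is eventually always $u_2$. The second row then gives $|\bar s_2|=O(\sqrt c)$ and $\bar s_3\ge\kappa\beta-O(\sqrt c)$, contradicting $\bar s_2>\bar s_3$.

\medskip\noindent\emph{Step 6: larger depths.}
Add $d-2$ independent uniform signs $\chi_k$ as features, and add their sum to $y$. Consider a residual $r=r'+\sum_k\rho_k\chi_k$, with $r'$ as in Step 2 and all $\rho_k\ge\beta/2$. In a node defined by some of the new signs, the average of $r\varphi$ is $\rho_k$ for an unused $\chi_k$ and $O(c)$ for the six old features. So the first $d-2$ levels split on all the new signs. Below them, the last two levels are those of Step 2 for $r'$. The fitted tree is $\sum_k\rho_k\chi_k$ plus the tree of Eq.~\eqref{eq:tree} for $r'$.

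Each coordinate $\ip{z_t}{\chi_k}$ starts at $1-\alpha$ and obeys the recursion for $b$, so it stays in $[\beta,1]$. This maintains $\rho_k\ge\beta/2$ and $H_t\le3d$. With $\epsilon_0=c^2/(3d)$, Steps 3--5 apply unchanged to the components in $\mathcal E$.
\end{proof}

The proof of Theorem~\ref{thm:conv} can be started at any fixed round, so eventual non-adaptivity implies convergence. On the training sets of Theorem~\ref{thm:cycle}, Boulevard with CART is therefore not eventually non-adaptive.

\section{Discussion}
\label{sec:discussion}

\subsection{Restoring convergence for greedy trees}

By Theorem~\ref{thm:cycle}, no data-independent choice of $\lambda$, $p$ or $\eta$ guarantees convergence with CART. A known remedy is to stop adapting and resample old structures \cite{Boulevard,BRAT}. It is enough, however, to let the old structures compete with the new one.

\begin{corollary}
In each round, let any learner propose a structure in $\T$, and return the least-squares fit among all structures proposed so far. Then DART and Boulevard converge almost surely to the NCL optimum over the set $\Omega$ of structures that are ever proposed.
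\end{corollary}

\begin{proof}
The set of proposals increases inside the finite set $\T$, so it eventually equals $\Omega$. From then on, $h_{t+1}\in\partial\Phi(r_t)$ for $\Phi(z)=\frac12\max_{\tau\in\Omega}\|P_\tau z\|^2$. The proof of Theorem~\ref{thm:conv} applies, with $\bar h_t$ replaced by $h_{t+1}$ and $\mu_t=0$, on every path satisfying Lemma~\ref{lem:noise}(a).
\end{proof}

\subsection{Statistical error and the choice of $p$}

Even without this modification, the error of the ensemble can be controlled at all late rounds. Let the inputs be fixed and let $y=f^0+\varepsilon$, with noise as in Eq.~\eqref{eq:hsu}. For $\delta\in(0,1)$, put
\[
\Delta=\frac{\sigma^2}{N}\Big(2L+2+3\log\frac{|\T|}\delta\Big).
\]
There are at most $4^{l-1}$ binary trees with $l$ leaves, and at most $KN$ splits per node. Hence $\log|\T|\le L\log(4KN)$.

\begin{theorem}\label{thm:oracle}
Let $G\in\R^N$ and $\rho\ge0$ be nonrandom. Suppose that, for every residual $r$, the output $h$ of the learner satisfies
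\begin{equation}\label{eq:regret}
\|r-h\|^2\le\|r-pG\|^2+p^2\rho .
\end{equation}
Then, with probability at least $1-\delta$, DART and Boulevard satisfy
\[
\|F_t-f^0\|^2\le\|G-f^0\|^2+p\rho+\frac{\Delta}{p(1-p)}+O(t^{-\theta})\qquad(t\to\infty).
\]
The constant in the last term may depend on the data and on the run.
\end{theorem}

\begin{proof}
Let $\Pi_\tau$ project onto $V_\tau+\R G$. By Eq.~\eqref{eq:hsu} and a union bound, $\max_\tau\|\Pi_\tau\varepsilon\|^2\le\Delta$ with probability at least $1-\delta$. We work on this event and on that of Lemma~\ref{lem:noise}(a).

Write $F=F_t$ and $f=h_{t+1}/p$. Insert $r_t=(y-F+\xi_t)+pF$ into Eq.~\eqref{eq:regret} and divide by $p$:
\[
2\ip{F-y}{f-G}\le p\rho+p\|G-F\|^2-p\|f-F\|^2+O(t^{-\theta}).
\]
Substitute $y=f^0+\varepsilon$ and add the identity
$2\ip{F-f^0}{G-F}=\|G-f^0\|^2-\|F-f^0\|^2-\|G-F\|^2$. This gives
\begin{align*}
2\ip{F-f^0}{f-F}\le{}&\|G-f^0\|^2-\|F-f^0\|^2+p\rho+O(t^{-\theta})\\
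&+2\ip\varepsilon{f-G}-p\|f-F\|^2-(1-p)\|G-F\|^2 .
\end{align*}
For any vectors $u,v$, we have $p\|u\|^2+(1-p)\|v\|^2\ge p(1-p)\|u-v\|^2$. Also, $f-G$ lies in $V_\tau+\R G$ for the chosen structure $\tau$. The second line is thus at most
\[
2\sqrt\Delta\,\|f-G\|-p(1-p)\|f-G\|^2\le\frac\Delta{p(1-p)} .
\]
Let $R=\|G-f^0\|^2+p\rho+\Delta/(p(1-p))$. By Eq.~\eqref{eq:F},
\[
\|F_{t+1}-f^0\|^2-R\le(1-\gamma_t)\big(\|F_t-f^0\|^2-R\big)+\gamma_t\,O(t^{-\theta}),
\]
and Lemma~\ref{lem:seq} concludes the proof.
\end{proof}

\paragraph{Optimal trees.}
If $\omega=\T$, every ensemble $g$ satisfies
\[
\|r-h\|^2\le\E\|r-pg\|^2=\|r-p\,\E g\|^2+p^2\Var g .
\]
So Theorem~\ref{thm:oracle} holds with $G=\E g$ and $\rho=\Var g$. In particular, DART with $p=1/2$ ends within $4\Delta$ of the error of the best single tree. This is the type of bound known for $Q$-aggregation \cite{Dai}, whose criterion has the same form as $Q$.

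\paragraph{Greedy trees.}
Let $G(x)=\sum_kG_k(x^{(k)})$ be additive, with the total variations of the $G_k$ summing to at most $B$. Klusowski and Tian \cite{Klusowski} prove that the CART fit $h$ of depth $d\geq1$ to any vector $r$ satisfies
\[
\|r-h\|^2\le\|r-G\|^2+\frac{B^2}{d+3}.
\]
We recall the argument. On the sample, $G$ is a constant plus a combination of threshold indicators whose coefficients have $\ell_1$ norm at most $B$. In a node whose best split gains $\Gamma$, each indicator has covariance at most $\sqrt\Gamma/2$ with $r$ in absolute value. The error of the node mean thus exceeds that of $G$ by at most $2\operatorname{Cov}(r,G)\le B\sqrt\Gamma$. By Jensen's inequality, the overall excess $E_d$ at depth $d$ obeys $E_{d+1}\le E_d-\max(E_d,0)^2/B^2$. This gives $E_1\le B^2/4$, and the bound follows by induction.

Applying this bound to $pG$ gives Eq.~\eqref{eq:regret} with $\rho=B^2/(d+3)$.

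\begin{corollary}
Let $f^0$ be additive with total variation at most $B$. With probability at least $1-\delta$, DART and Boulevard with CART of depth $d$ satisfy
\[
\limsup_{t\to\infty}\|F_t-f^0\|^2\le\frac{pB^2}{d+3}
+\frac{\sigma^2\big(2^{d+1}+2+3\cdot2^d\log(4KN)+3\log(1/\delta)\big)}{p(1-p)N}.
\]
\end{corollary}

For fixed $B$, $\sigma$ and $p$, both methods are thus consistent on the sample whenever $d\to\infty$ and $2^d\log(KN)/N\to0$. No sample splitting or stopping rule is needed. In DART, $p$ can also be small. At any fixed depth, taking $p$ of order $\sqrt{\log(KN)/N}$, when this is small, gives an error of that same order.

\section{Conclusions}
\label{sec:conclusions}

DART and Boulevard are two noisy versions of one fixed-point iteration. With least-squares trees, the base learner is a subgradient of a convex function, and the iteration converges to the optimum of Negative Correlation Learning. With greedy trees of depth two or more, it can oscillate forever, whatever the hyper-parameters. Its statistical error remains controlled in both cases.

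These results concern the squared loss, the fitted values at the training inputs, and trees built on the whole sample. They do not cover the row subsampling allowed in \cite{Boulevard,BRAT}, and they do not give a central limit theorem. Because the adaptive limit in Eq.~\eqref{eq:limit} is nonlinear and can discard features, confidence intervals for it will need arguments beyond those for kernel ridge regression.

\end{document}
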